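# Empirical barycenters under nonnegative Ricci curvature: a sharp error floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Gouic, Paris, Rigollet and Stromme showed that, under nonnegative sectional curvature, empirical barycenters have mean squared error $O(\sigma^2/n)$ if the geodesics from the barycenter to the data extend in both directions by a large enough factor $\lambda$. We show that Ricci curvature cannot replace sectional curvature in this theorem, however large $\lambda$ is. Over closed manifolds of fixed dimension $D\ge12$ with nonnegative Ricci curvature, the worst-case mean squared error of the empirical barycenter is of exact order $\sigma^2(1/n+1/\lambda^2)$, for all $n\ge1$ and $\lambda\ge1$. The second term comes from metrics on the sphere in which a four-point distribution has two barycenters. The same examples have error of order $\sigma^2$ at every sample size when $\lambda\le D$.

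## 1. Introduction

The average of $n$ independent observations in a Hilbert space has mean squared error $\sigma^2/n$. In a curved space, comparable guarantees usually rest on triangle comparison, that is, on a bound for sectional curvature. Many theorems of comparison geometry remain true when only Ricci curvature is controlled. This paper asks whether the parametric rate for averages is one of them.

### 1.1 Barycenters

Let $(M,d)$ be a closed connected Riemannian manifold and $P$ a probability measure on $M$. A *barycenter* of $P$ is a minimizer $b^\star$ of $b\mapsto\int d^2(b,x)\,dP(x)$, and the minimum is the *variance* $\sigma^2$. An *empirical barycenter* $b_n$ is a measurably chosen barycenter of the empirical distribution of $n$ independent draws from $P$.

Call a geodesic $\gamma:[0,1]\to M$ *$\lambda$-extendible* if it is the restriction of a minimizing constant-speed geodesic defined on $[-\lambda,1+\lambda]$. Constant geodesics are allowed. Suppose that every point of $\operatorname{supp}P$ is joined to $b^\star$ by such a geodesic, with $\lambda\ge2$. If $M$ has nonnegative sectional curvature, the theorem of Le Gouic, Paris, Rigollet and Stromme [LPRS] says that $b^\star$ is unique and

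$$\mathbb E\,d^2(b_n,b^\star)\le \frac{4\sigma^2}{k^2n},\qquad k=\frac{\lambda}{1+\lambda}-\frac1\lambda. \tag{1.1}$$

Extendibility was brought into the subject in [ALP]. Parametric bounds under upper curvature bounds appear in [BS, BBS, S]. On the negative side, slow rates occur on round spheres [EH], and estimation is hard near any distribution with several barycenters [HEH]. These negative results do not supply examples with arbitrarily extendible geodesics.

There is a good reason to expect (1.1) under a Ricci bound. Nonnegative Ricci curvature and a long minimizing geodesic are the hypotheses of the almost splitting theorem of Cheeger and Colding [CC]. For large $\lambda$, the manifold therefore looks like a product with a Euclidean factor containing the data. Colding and Naber [CN] obtained sharp estimates at small scales along such geodesics. We know of no earlier work deciding whether (1.1) holds in this setting.

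### 1.2 Overview of main results

Let $\mathcal C(D,\lambda)$ be the class of triples $(M,P,b^\star)$ such that:

- $M$ is closed and connected, has dimension $D$, and satisfies $\mathrm{Ric}\ge0$;
- $P$ has variance $\sigma^2>0$, and $b^\star$ is a barycenter of $P$;
- every point of $\operatorname{supp}P$ is joined to $b^\star$ by a $\lambda$-extendible geodesic.

**Theorem 1 (Lower bound).** *There is a universal constant $c>0$ such that the following holds for all $D\ge12$ and $\lambda\ge1$.*

1. *There is a triple in $\mathcal C(D,\lambda)$, with $M$ diffeomorphic to $\mathbb S^D$ and $P$ uniform on four points, for which $P$ has a second barycenter $b'$ with*
$$d(b',b^\star)\ge c\,\sigma\min\{1,D/\lambda\}.$$
2. *For each $n\ge1$, there is a triple in $\mathcal C(D,\lambda)$ for which $P$ is supported on at most four points, $b^\star$ is its only barycenter, and every empirical barycenter satisfies*
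$$\mathbb E\,d^2(b_n,b^\star)\ge c\,\sigma^2\Big(\frac1n+\min\Big\{1,\frac{D^2}{\lambda^2}\Big\}\Big).$$

In each fixed dimension, these examples are the worst possible up to a constant.

**Theorem 2 (Upper bound).** *For each $D\ge1$ there is $C_D$ such that, for every $\lambda\ge1$ and every triple in $\mathcal C(D,\lambda)$, all barycenters of $P$ lie within $C_D\sigma/\lambda$ of $b^\star$, and every empirical barycenter satisfies*
$$\mathbb E\,d^2(b_n,b^\star)\le C_D\,\sigma^2\Big(\frac1n+\frac1{\lambda^2}\Big).$$

**Corollary 3.** *For $D\ge12$, $\lambda\ge1$ and $n\ge1$, with constants depending only on $D$,*
$$\sup_{\mathcal C(D,\lambda)}\frac{\mathbb E\,d^2(b_n,b^\star)}{\sigma^2}\asymp\frac1n+\frac1{\lambda^2}.$$

The worst-case error thus decreases at the parametric rate until $n\asymp\lambda^2$ and then stops decreasing. The theorem of [LPRS] is also dimension-free, and this feature is lost as well: by Theorem 1, a guarantee much smaller than $\sigma^2$ requires $\lambda\gg D$.

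The distribution in Theorem 1(2) depends on $n$, as it must, since $b_n$ is consistent for a fixed $P$ with a unique barycenter. The lower bound concerns the empirical barycenter, and we make no claim about other estimators. We do not determine the best $C_D$, or the rate for $3\le D\le11$. For $D=2$, Ricci and sectional curvature agree and (1.1) applies.

Sections 2 and 3 prove Theorem 2. Section 4, which can be read independently, proves Theorem 1.

## 2. Ricci curvature and extendible geodesics

### 2.1 Preliminaries

In Sections 2 and 3, $M$ is closed and connected, of dimension $D$, with $\mathrm{Ric}\ge0$. Constants $C$ and $O(\cdot)$ depend only on $D$. Let $H_t=e^{t\Delta}$ be the heat semigroup and $p_t$ its kernel. We use the following standard facts.

**Theorem 4.** *Let $x,y\in M$, let $t>0$, and let $f$ be Lipschitz.*

1. *(Laplacian comparison.) In the sense of distributions, $\Delta d^2(\cdot,x)\le2D$. Hence $H_td^2(\cdot,x)\le d^2(\cdot,x)+2Dt$.*
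2. *(Bakry–Émery; see [BGL].) $|\nabla H_tf|^2\le H_t|\nabla f|^2$ and $H_tf^2-(H_tf)^2\le2tH_t|\nabla f|^2$.*
3. *(Wang [W].) $(H_tf(y))^2\le e^{d^2(x,y)/(2t)}H_tf^2(x)$.*
4. *(Li–Yau [LY].) $\int|\nabla\log p_t(x,\cdot)|^2p_t(x,\cdot)\le D/(2t)$, and*
$$C^{-1}e^{-d^2(x,y)/(3t)}\le \operatorname{vol}B(x,\sqrt t)\;p_t(x,y)\le Ce^{-d^2(x,y)/(5t)}.$$

Part 4 and volume doubling give

$$\big(1+d^2(x,y)/t\big)\,p_t(x,y)\le Cp_s(x,y)\qquad\text{for }2t\le s\le3t. \tag{2.1}$$

### 2.2 Almost linear functions

Fix $o\in M$ and $\lambda\ge1$. Call $x$ *admissible* if a $\lambda$-extendible geodesic $\gamma$ joins $o$ to $x$. For such $x$, put $R=d(o,x)$, $x^+=\gamma(1+\lambda)$ and $x^-=\gamma(-\lambda)$. Define

$$\psi_x=\frac{d^2(\cdot,x^+)-d^2(o,x^+)}{2(1+\lambda)}.$$

This function replaces the linear form $-\langle\log_ox,\cdot\rangle$. Smoothing such functions by the heat flow, and using the two ends of $\gamma$ to obtain two-sided bounds, are ideas from [CN].

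**Lemma 5.** *The function $\psi_x$ is smooth near $o$, with $\psi_x(o)=0$ and $\nabla\psi_x(o)=-\log_ox$. Almost everywhere, $|\nabla\psi_x|^2=R^2+2\psi_x/(1+\lambda)$. Moreover,*

$$\Delta\psi_x\le\frac D\lambda,\qquad |\psi_x|\le R\,d(o,\cdot)+\frac{d^2(o,\cdot)}{\lambda},\qquad |H_t\psi_x(o)|\le\frac{Dt}\lambda. \tag{2.2}$$

*Proof.* The point $o$ is not in the cut locus of $x^+$. All claims except the lower bound on $H_t\psi_x(o)$ follow from the definition, the triangle inequality and Theorem 4(1). By the Cauchy–Schwarz inequality,
$$\frac{d^2(\cdot,x^+)}{1+\lambda}+\frac{d^2(\cdot,x^-)}{\lambda}\ge\frac{d^2(x^+,x^-)}{1+2\lambda}=(1+2\lambda)R^2.$$
Thus $\psi_x\ge-\big(d^2(\cdot,x^-)-d^2(o,x^-)\big)/(2\lambda)$, and Theorem 4(1) gives the remaining bound. ∎

## 3. The upper bound

### 3.1 Averaged hugging

The hugging function of [LPRS] compares a difference of squared distances with its linearization. Under a Ricci bound, a comparison of this kind holds after smoothing the linear term.

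**Theorem 6.** *Let $\lambda\ge192D^2$, let $x$ be admissible, and let $y\ne o$. With $t=d^2(o,y)/(64D)$,*
$$\tfrac12d^2(y,x)-\tfrac12d^2(o,x)\ge H_t\psi_x(y)+\frac t{64D}.$$

*Proof.* Let $c:[0,1]\to M$ be a minimizing geodesic from $y$ to $x$, and set $q_s=p_t(c(s),\cdot)$. Solve $\partial_sq_s+\operatorname{div}(q_s\nabla\zeta_s)=0$ for $\zeta_s$, and put $v_s=\nabla\zeta_s$. By Theorem 4(2),
$$\|v_s\|_{L^2(q_s)}^2=\int\zeta_s\,\partial_sq_s=\langle\nabla H_t\zeta_s,\dot c(s)\rangle\le d(y,x)\|v_s\|_{L^2(q_s)}.$$

The functions $\varphi_s=d^2(\cdot,x^+)/(2(1+\lambda-s))$ satisfy $\partial_s\varphi_s=\frac12|\nabla\varphi_s|^2$ almost everywhere. Differentiating $\int\varphi_sq_s$ in $s$, and then using Theorem 4(1), gives

$$\begin{aligned}\mathcal E(y):=\frac12\int_0^1\|v_s+\nabla\varphi_s\|^2_{L^2(q_s)}ds&\le\tfrac12d^2(y,x)+H_t\varphi_1(x)-H_t\varphi_0(y)\\&\le\tfrac12d^2(y,x)-\tfrac12R^2-H_t\psi_x(y)+\frac{Dt}\lambda.\end{aligned}\tag{3.1}$$

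Define $\tilde q_s$, $\tilde v_s$ and $\mathcal E(o)$ in the same way from the geodesic joining $o$ to $x$, with the same $t$. Then $\mathcal E(o)\le2Dt/\lambda$ by (3.1) and (2.2).

The two heat kernels start far apart and end equal, and this forces one of the two energies to be large. Put
$$\Psi=\frac{q\tilde q}{q+\tilde q},\qquad m=\frac q{q+\tilde q},\qquad \mathcal A(s)=2\int\Psi.$$
Then $\mathcal A(1)=1$. Since $\Psi\le\min(q,\tilde q)$, Markov's inequality and Theorem 4(1) give $\mathcal A(0)\le32Dt/d^2(o,y)=1/2$. The two continuity equations yield
$$\mathcal A'=4\int\Psi\,\langle\nabla m,\tilde v-v\rangle,\qquad \nabla m=m(1-m)(\nabla\log q-\nabla\log\tilde q).$$
Using $m(1-m)\le1/4$, $\Psi\le\min(q,\tilde q)$ and Theorem 4(4), we get
$$|\mathcal A'|\le\sqrt{2D/t}\,\big(\|v+\nabla\varphi\|_{L^2(q)}+\|\tilde v+\nabla\varphi\|_{L^2(\tilde q)}\big).$$
Integration in $s$ shows that $\mathcal E(y)+\mathcal E(o)\ge t/(32D)$. Insert this in (3.1), and use $3Dt/\lambda\le t/(64D)$. ∎

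### 3.2 A deterministic bound

For a probability measure $Q$ supported on admissible points, write
$$\psi_Q=\int\psi_x\,dQ,\qquad V_Q=\int\log_ox\,dQ,\qquad R_Q=\int d(o,x)\,dQ,\qquad \omega_Q(t)=\frac{R_Q\sqrt t}\lambda+\frac t{\lambda^2}.$$

**Lemma 7.** *For all $t>0$, $H_t\psi_Q^2(o)\le2t|V_Q|^2+Ct\,\omega_Q(t)$.*

*Proof.* Write $E_tf=H_tf(o)$. The bounds (2.2) hold for $\psi_Q$, with $R_Q$ in place of $R$. In particular, $\nu=(D/\lambda)\operatorname{vol}-\Delta\psi_Q$ is a nonnegative measure, and
$$\int_0^{3t}\!\!\int p_s(o,\cdot)\,d\nu\,ds=\frac{3Dt}\lambda-E_{3t}\psi_Q\le\frac{6Dt}\lambda.$$
By (2.1), $\int(1+d^2(o,\cdot)/t)\,p_t(o,\cdot)\,d|\Delta\psi_Q|\le C/\lambda$. Also,
$$|\psi_Q|\le(R_Q\sqrt t+t/\lambda)\big(1+d^2(o,\cdot)/t\big).$$
From $\Delta\psi_Q^2=2|\nabla\psi_Q|^2+2\psi_Q\Delta\psi_Q$ we therefore obtain

$$\frac d{dt}E_t\psi_Q^2=2E_t|\nabla\psi_Q|^2+O(\omega_Q(t)). \tag{3.2}$$

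By Theorem 4(2), the quadratic form
$$\mathcal Q_t(f)=2tE_t|\nabla f|^2+(E_tf)^2-E_tf^2$$
is nonnegative, and hence convex. Lemma 5 gives $E_t|\nabla\psi_x|^2=R^2+O(t/\lambda^2)$. Integrating (3.2) for $Q=\delta_x$ then gives $\mathcal Q_t(\psi_x)\le Ct\,\omega_{\delta_x}(t)$. By convexity, $\mathcal Q_t(\psi_Q)\le Ct\,\omega_Q(t)$ for every $Q$.

Returning to (3.2), we see that $u(t)=E_t\psi_Q^2$ satisfies $u'\le u/t+C\omega_Q$. Equivalently, $(u/t)'\le C\omega_Q/t$. The function $\psi_Q$ is Lipschitz, vanishes at $o$, and is differentiable there with gradient $-V_Q$. Hence $u(t)/t\to2|V_Q|^2$ as $t\to0$. Since $\int_0^t\omega_Q(s)\,ds/s\le2\omega_Q(t)$, the lemma follows. ∎

**Theorem 8.** *There is $\lambda_D$ such that, if $\lambda\ge\lambda_D$ and $Q$ is supported on admissible points, every barycenter $y$ of $Q$ satisfies*
$$d(o,y)\le C\big(|V_Q|+R_Q/\lambda\big).$$

*Proof.* Assume $y\ne o$ and let $t=d^2(o,y)/(64D)$. Integrate Theorem 6 against $Q$. The left side is nonpositive, so Theorem 4(3) gives
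$$\frac t{64D}\le|H_t\psi_Q(y)|\le e^{16D}\big(H_t\psi_Q^2(o)\big)^{1/2}.$$
By Lemma 7, $t\le C(|V_Q|^2+R_Q\sqrt t/\lambda+t/\lambda^2)$. For large $\lambda$, the last term can be absorbed into the left side, and the claim follows. ∎

*Proof of Theorem 2.* Take $o=b^\star$. The variance functional is differentiable at $o$ and minimal there, so $V_P=0$. For the empirical measure $P_n$, it follows that $\mathbb E|V_{P_n}|^2=\sigma^2/n$. Also $\mathbb ER_{P_n}^2\le\sigma^2$.

If $\lambda\ge\lambda_D$, apply Theorem 8 to $P$ and to $P_n$. Otherwise, use the bound $d^2(o,y)\le4\int d^2(o,x)\,dQ$, valid for every barycenter $y$ of every $Q$, and enlarge $C_D$. ∎

## 4. Examples

We start from a product $\mathbb R^2\times X$, where $X$ carries a slowly growing harmonic function $h$ with a critical point. We perturb the metric so that the Busemann functions of three lines through the origin all acquire the same extra term $\varepsilon h$. For three data points at distance $R\asymp1/\varepsilon$ on these lines, the linear terms of the variance functional cancel. The extra terms add up and create a second minimum.

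Because $h$ is harmonic, the loss of weighted Ricci curvature is only of order $\varepsilon^2$. Because $h$ grows slowly, this loss is integrable along rays. It can then be repaid by closing the manifold at distance of order $D/\varepsilon^2$, which leaves $\lambda\asymp D/\varepsilon$.

In this section constants are universal unless stated otherwise, and $\varepsilon>0$ is smaller than a universal constant. Notation from Sections 2 and 3 is not retained.

### 4.1 A slowly growing harmonic function

Metrics adapted to Hopf fibrations were used to study the growth of harmonic maps and functions by Kasue and Washio [KW]. Slowly varying cross-sections appear in Perelman's example [P]. We need the following version. For $y\in\mathbb R^8$, write $s=|y|$ and $S=(1+s^2)^{1/2}$.

**Lemma 9.** *There are a smooth metric $g_X$ and a smooth function $h$ on $X=\mathbb R^8$ with the following properties.*

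1. *In polar coordinates, $g_X=ds^2+g_s$. The metric is uniformly equivalent to the Euclidean one, and $|\partial^jg_X|\le C_jS^{-j}$ in Cartesian coordinates.*
2. *$\mathrm{Ric}_X\ge cS^{-9/4}g_X$ and $\mathrm{Hess}(s^2/2)\ge g_X/2$.*
3. *$\Delta_Xh=0$ and $|\partial^jh|\le C_jS^{5/4-j}$.*
4. *$h(y)=h_0(s)Y(y/s)$, where $\max Y=\max|Y|=1$ and $h_0(s)=s^2+c_1s^4+O(s^6)$ near $0$, with $c_1>0$.*

*Proof.* Split the metric of the unit sphere $\mathbb S^7\subset\mathbb H^2$ as $g_V+g_H$, vertical and horizontal for the Hopf fibration with fiber $\mathbb S^3$. The metric $ds^2+a^2g_V+b^2g_H$ has radial, vertical and horizontal Ricci eigenvalues

$$\begin{aligned}
\mathrm{Ric}_s&=-3\frac{a''}a-4\frac{b''}b,\\
\mathrm{Ric}_V&=-\frac{a''}a-2\frac{a'^2}{a^2}-4\frac{a'b'}{ab}+\frac2{a^2}+\frac{4a^2}{b^4},\\
\mathrm{Ric}_H&=-\frac{b''}b-3\frac{b'^2}{b^2}-3\frac{a'b'}{ab}+\frac{12}{b^2}-\frac{6a^2}{b^4}.
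\end{aligned}$$

Choose a smooth function $B$ on $[0,3]$ with $B(\zeta)=e^{-\zeta}$ on $[0,2]$, with $e^{-\zeta}\le B(\zeta)\le4/3$ throughout, and with $B(3)=4/3$. Define $A$ by $A^3B^4=e^{-7\zeta}$, so that $A\le e^{-\zeta}\le B$. For a small $\kappa\in(0,1/8]$, set
$$\zeta(s)=3(1-S^{-2\kappa}),\qquad a=sA(\zeta(s)),\qquad b=sB(\zeta(s)).$$
Near the origin $a=b=se^{-\zeta}$, so the metric is smooth. Part 1 follows.

Direct differentiation gives
$$s|\zeta'|+s^2|\zeta''|\le C\kappa,\qquad \zeta''+2\zeta'/s\ge3\kappa S^{-2-2\kappa},\qquad \zeta'^2\le36\kappa^2S^{-2-2\kappa}.$$
For small $\kappa$, it follows that
$$\mathrm{Ric}_s=7(\zeta''+2\zeta'/s)+O(\zeta'^2)\ge\kappa S^{-2-2\kappa}.$$

Where $\zeta\le2$, the function $a=b$ is thus concave, with $0<a'\le1$. The other two eigenvalues equal $-a''/a+6(1-a'^2)/a^2\ge\mathrm{Ric}_s/7$.

Where $\zeta\ge2$,
$$s^2\mathrm{Ric}_V=\frac2{A^2}+\frac{4A^2}{B^4}-6+O(\kappa),\qquad s^2\mathrm{Ric}_H=\frac6{B^2}\Big(2-\frac{A^2}{B^2}\Big)-6+O(\kappa).$$
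Both main terms are positive on $[2,3]$. For the first, use $A\le e^{-2}$. For the second, use $A\le B$ when $B<1$, and $\frac{27}8(2-e^{-4})>6$ when $B\ge1$. The eigenvalues of $\mathrm{Hess}(s^2/2)$ are $1$, $sa'/a$ and $sb'/b$, each of which is $1+O(\kappa)$. Fixing $\kappa$ small proves part 2.

Let $Y(\omega_1,\omega_2)=|\omega_1|^2-|\omega_2|^2$ on $\mathbb S^7$. It is constant on the fibers and has eigenvalue $16$ on the round sphere. Thus $h_0Y$ is harmonic when
$$h_0''+7(1/s-\zeta')h_0'=16h_0/b^2.$$
The Frobenius solution at the origin is even, with $h_0=s^2+\frac{15}2\kappa s^4+O(s^6)$. So $h$ is smooth and part 4 holds.

Since $(a^3b^4h_0')'=16a^3b^2h_0$, both $h_0$ and $h_0'$ are positive for $s>0$. The ratio $m=sh_0'/h_0$ solves
$$sm'=16/B^2-m(m+6-7s\zeta').$$
At infinity, $s\zeta'\to0$ and $16/B^2\to9<\frac54(\frac54+6)$. For large $s$, we therefore have $sm'\le-c$ whenever $m\ge5/4$, and so eventually $m\le5/4$. This bounds $h_0$ and $h_0'$. The differential equation bounds the higher derivatives, which proves part 3. ∎

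### 4.2 A metric with three lines

Write points of $\mathbb R^{10}=\mathbb R^2\times X$ as $p=(t,y)$, and let $o$ be the origin. Put
$$g_0=|dt|^2+g_X,\qquad r=(|t|^2+s^2)^{1/2},\qquad \rho=(1+r^2)^{1/2}.$$
Then $r$ is the $g_0$-distance to $o$. Unlabelled norms and the connection $\nabla$ refer to $g_0$.

Fix unit vectors $\theta_1,\theta_2,\theta_3\in\mathbb R^2$ with sum zero. Fix a smooth function $u$ on $\mathbb R^2$ such that:

- $u=0$ on $\{|t|\le1\}$;
- $u$ is positively homogeneous of degree one on $\{|t|\ge2\}$;
- for each $i$, $u(t)=\theta_i\cdot t$ when $|t|\ge2$ and $t$ is in a conical neighborhood of the whole line $\mathbb R\theta_i$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$U=u(t)h(y)\chi(s/|t|),\qquad \chi_1=\chi(\varepsilon^2r),\qquad \chi_2=\chi(\varepsilon^2r/2).$$
For a large constant $K$, define the $2\times2$ matrices
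$$k^{(1)}=-2\varepsilon\chi_1\,\partial_t^2U,\qquad k^{(2)}=K\varepsilon^2\chi_2\,\rho^{-5/4}(r^2I-tt^\top),\qquad k=k^{(1)}+k^{(2)}.$$
The metric and its auxiliary functions are

$$g=g_0+\sum_{a,b=1}^2k_{ab}\,dt_a\,dt_b,\qquad \phi=-\varepsilon\chi_1\Delta_XU,$$
$$w_i=\varepsilon\chi_1(h-\partial_{\theta_i}U),\qquad \beta_i=\theta_i\cdot t+w_i.$$

Since the $\theta_i$ sum to zero,

$$\beta_1+\beta_2+\beta_3=w_1+w_2+w_3=3\varepsilon\chi_1h. \tag{4.1}$$

On the support of $U$ we have $|t|\asymp\rho$, so $|\partial_t^j\partial_y^lU|\le C_{jl}\,\rho^{1-j}S^{5/4-l}$. Moreover, $\Delta_XU$ vanishes for $s\le|t|$, so $S\asymp\rho$ on its support. Finally, $k^{(2)}$ and the cutoffs $\chi_1,\chi_2$ are functions of $t$ and $r^2$, and $\nabla^2r^2$ is bounded. Hence, for $j\le2$,

$$\begin{gathered}|\nabla^jk^{(1)}|\le C\varepsilon\rho^{-1}S^{5/4-j},\qquad |\nabla^jk^{(2)}|\le CK\varepsilon^2\rho^{3/4-j},\\ |\nabla^j\phi|\le C\varepsilon\rho^{1/4-j},\qquad |\nabla^j\chi_1|\le C\rho^{-j}.\end{gathered}\tag{4.2}$$

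We also have

$$\varepsilon\le C\rho^{-1/2}\ \text{ on }\operatorname{supp}\chi_2,\qquad \rho^{-1/2}\le\varepsilon\ \text{ on }\operatorname{supp}d\chi_1. \tag{4.3}$$

In particular $|k|\le CK\varepsilon^{1/2}$, and we take $\varepsilon$ small enough that $g_0/2\le g\le2g_0$.

Fix $i$ and omit the index. Define the one-form $\mu=dw-k(\theta,\cdot)$ and the function $\nu=k(\theta,\theta)-2\partial_\theta w$. Expanding the square gives, for every tangent vector $v$,

$$|\theta+v|_g^2-2\,d\beta(\theta+v)+1=|v|_g^2-2\mu(v)+\nu. \tag{4.4}$$

**Lemma 10.** *For a suitable universal $K$ and all small $\varepsilon$, we have $|\mu|_g^2\le\nu$. Consequently, each $\gamma_i(\tau)=(\tau\theta_i,0)$, $\tau\in\mathbb R$, is a globally minimizing unit-speed geodesic of $g$.*

*Proof.* Let $\ell=(r^2-(\theta\cdot t)^2)^{1/2}$ be the $g_0$-distance to $\gamma$. The terms containing $\partial_\theta^2U$ cancel in $\nu$, leaving

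$$\nu=K\varepsilon^2\chi_2\rho^{-5/4}\ell^2-2\varepsilon(\partial_\theta\chi_1)(h-\partial_\theta U). \tag{4.5}$$

We claim that, with $C$ independent of $K$,

$$|dw|+|k^{(1)}|\le C\varepsilon\chi_2\rho^{-3/4}\ell,\qquad |\varepsilon(\partial_\theta\chi_1)(h-\partial_\theta U)|\le C\varepsilon^2\chi_2\rho^{-5/4}\ell^2. \tag{4.6}$$

Note that $\chi_2=1$ on $\operatorname{supp}\chi_1$. For a small $c_0>0$, there are three cases.

- If $r\ge3$ and $\ell\le c_0r$, then $U=(\theta\cdot t)h$, and both left sides vanish.
- If $r\ge3$ and $\ell>c_0r$, both left sides are $O(\varepsilon\rho^{1/4})$. By (4.3), the second is also $O(\varepsilon^2\rho^{3/4})$.
- If $r<3$, then $\chi_1=1$. Since $h$ vanishes to second order at $y=0$, the first left side is at most $C\varepsilon s\le C\varepsilon\ell$.

This proves (4.6). The matrix $k^{(2)}$ is positive semidefinite, so $|k^{(2)}\theta|^2\le|k^{(2)}|\,k^{(2)}(\theta,\theta)$. Therefore
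$$\nu-|\mu|_g^2\ge(K-C-CK^2\varepsilon^{1/2})\,\varepsilon^2\chi_2\rho^{-5/4}\ell^2.$$
Choose $K$ large and then $\varepsilon$ small to make this nonnegative.

The right side of (4.4) is now nonnegative, so $\beta$ is $1$-Lipschitz for $g$. The curve $\gamma$ has unit speed and $\beta(\gamma(\tau))=\tau$. Hence $\gamma$ is minimizing. ∎

From now on $K$ is fixed. By (4.2) and (4.3), $|\nabla k|+|\nabla\phi|\le C\varepsilon\rho^{-3/4}$.

**Lemma 11.** $\ \mathrm{Ric}_g+\mathrm{Hess}_g\phi-d\phi\otimes d\phi\ge-C\varepsilon^2\rho^{-5/4}g$.

*Proof.* Let $T$ be the left side minus $\mathrm{Ric}_{g_0}$. The formula for the difference of two Ricci tensors gives
$$T_{ab}=\tfrac12g^{cd}\big(\nabla_c\nabla_ak_{bd}+\nabla_c\nabla_bk_{ad}-\nabla_c\nabla_dk_{ab}-\nabla_a\nabla_bk_{cd}\big)+\nabla_a\nabla_b\phi+O(|\nabla k|^2+|\nabla\phi|^2).$$
The remainder and all terms containing $\nabla^2k^{(2)}$ are $O(\varepsilon^2\rho^{-5/4})$.

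Suppose that $a,b$ are both $t$-indices. The metric $g$ is block diagonal, and $dt_1,dt_2$ are $g_0$-parallel. Ignore for a moment the terms in which $\chi_1$ is differentiated.

- When $c,d$ are $t$-indices, the four terms involving $k^{(1)}$ cancel, because $\partial_t^2U$ is a Hessian.
- When $c,d$ are $y$-indices, their total contribution is $\varepsilon\chi_1\partial_a\partial_b\Delta_XU$. This cancels $\nabla_a\nabla_b\phi$.

The ignored terms are $O(\varepsilon\rho^{-7/4})$. By (4.3), they are $O(\varepsilon^2\rho^{-5/4})$.

By (4.2), every other component of $T$ is $O(\varepsilon\rho^{-1}S^{-3/4}+\varepsilon^2\rho^{-5/4})$. Thus, for $v=(v_t,v_y)$, Lemma 9(2) gives
$$(\mathrm{Ric}_{g_0}+T)(v,v)\ge cS^{-9/4}|v_y|^2-C\varepsilon\rho^{-1}S^{-3/4}|v_y||v|-C\varepsilon^2\rho^{-5/4}|v|^2.$$
Completing the square bounds the first two terms below by $-C\varepsilon^2\rho^{-2}S^{3/4}|v|^2$. Since $S\le\rho$, the lemma follows. ∎

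### 4.3 Closing the manifold

Small sphere fibers turn weighted Ricci curvature into ordinary Ricci curvature; see Lott [L]. We use this device in a form that also closes the space.

**Theorem 12.** *For each $N\ge2$ there is a Riemannian manifold $M$, diffeomorphic to $\mathbb S^{10+N}$, with $\mathrm{Ric}\ge0$ and the following property. With $\mathcal B=\{r\le cN\varepsilon^{-2}\}$, there are a distance-preserving map $\iota:(\mathcal B,d_g)\to M$ and a $1$-Lipschitz map $\pi:M\to(\mathbb R^{10},d_g)$ such that $\pi\circ\iota=\mathrm{id}$.*

*Proof.* Define $\Phi=\Phi(r)$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''=\rho^{-9/8}$. Then $\Phi'$ is bounded and $\Phi'/r\ge\Phi''$. Lemma 9(2) gives $\nabla^2\Phi\ge\frac12\rho^{-9/8}g_0$. Passing to $g$ changes the Hessian by $O(|\nabla k|)=O(\varepsilon^{1/4}\rho^{-9/8})$. Therefore
$$\mathrm{Hess}_g\Phi\ge\tfrac14\rho^{-9/8}g.$$

Let $L=c_2N\varepsilon^{-2}$. On $\Omega=\{\Phi\le L\}$, put $W=e^{-\phi/N}(1-\Phi/L)^{1/2}$. Write $-N\log W=\phi+f$, where $f=-\frac N2\log(1-\Phi/L)$. Using $(d\phi+df)^2\le2d\phi^2+2df^2$ and $N\ge2$, we find
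$$\mathcal H:=-N\frac{\mathrm{Hess}_gW}W=\mathrm{Hess}_g(\phi+f)-\frac{(d\phi+df)^2}N\ge\mathrm{Hess}_g\phi-d\phi^2+\frac{N\,\mathrm{Hess}_g\Phi}{2(L-\Phi)}.$$
By Lemma 11, a small universal $c_2$ makes $\mathrm{Ric}_g+\mathcal H$ positive in the interior of $\Omega$. Also, $\mathcal H\ge c'W^{-2}g$ on every sufficiently thin collar of $\partial\Omega$. Here $c'$, and $C'$ below, may depend on $N$ and $\varepsilon$.

Choose such a collar inside $\{\Phi>3L/4\}$. Choose a cutoff $\chi_3$ with values in $[0,1]$, equal to $0$ near the collar and to $1$ on $\{\Phi\le L/2\}$. For small $\delta>0$, define
$$M=\{(p,z)\in\Omega\times\mathbb R^{N+1}:|z|^2=\delta^2W^2(p)\},$$
with the metric induced by $g-\delta^2\chi_3\,dW^2+|dz|^2$. The function $W^2$ is smooth, with nonzero differential on $\partial\Omega$, so $M$ is smooth. Rescaling $z$ identifies $M$ with the sphere $\{|z|^2+\Phi/L=1\}$. Over the interior of $\Omega$, its metric is

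$$g+\delta^2(1-\chi_3)\,dW^2+\delta^2W^2g_{\mathbb S^N}. \tag{4.7}$$

Its Ricci tensor has no mixed horizontal–vertical components.

Outside the collar, the warped product formulas show that the horizontal Ricci tensor converges uniformly to $\mathrm{Ric}_g+\mathcal H$ as $\delta\to0$. The vertical eigenvalue is $(N-1)/(\delta W)^2+O(1)$. Both are positive for small $\delta$.

Over the collar, $M$ is a hypersurface of $(\mathbb R^{10},g)\times\mathbb R^{N+1}$. Put $\omega=(1+\delta^2|dW|_g^2)^{-1/2}$. The vertical principal curvatures are $\omega/(\delta W)$. On a horizontal vector $v$ with projection $v_0$ to $\mathbb R^{10}$, the second fundamental form is $-\omega\delta\,\mathrm{Hess}_gW(v_0,v_0)\ge0$. The Gauss equation therefore gives nonnegative vertical Ricci curvature, and
$$\mathrm{Ric}_M(v,v)\ge\omega^2\mathcal H(v_0,v_0)-C'|v_0|_g^2\ge\Big(\frac{c'}{W^2+\delta^2|W\,dW|_g^2}-C'\Big)|v_0|_g^2.$$
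Since $W\,dW$ is bounded, this is nonnegative if the collar is thin and $\delta$ is small. Continuity covers the points with $z=0$.

Let $\pi(p,z)=p$ and $\iota(p)=(p,\delta W(p)e)$, for a fixed unit vector $e$. By (4.7), $\pi$ is $1$-Lipschitz, and $\iota$ preserves lengths in $\{\Phi\le L/2\}$. This set contains $\{r\le L/C\}$. For small $c$, it therefore contains every minimizing $g$-geodesic between points of $\mathcal B$. Hence $\iota$ preserves distances on $\mathcal B$. ∎

### 4.4 Two barycenters

We return to $(\mathbb R^{10},g)$. For $1\le R\le1/\varepsilon$, let $x_0=o$ and $x_i=\gamma_i(R)$, $i=1,2,3$. Set $\theta_0=0$ and $w_0=\beta_0=0$. Define $f_i$ and $e_i$ by

$$f_i(p):=\tfrac12d_g^2(p,x_i)-\tfrac12d_g^2(o,x_i)=\tfrac12r^2-R\beta_i(p)+e_i(p). \tag{4.8}$$

**Lemma 13.** *Fix $r_1\ge1$. For small $\varepsilon$, all $p$ with $r\le r_1$, and all $z\in\mathbb R^2\times\{0\}$ with $|z|\le1$,*
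$$|e_i(p)|\le C\varepsilon r^2,\qquad e_i(p+z)\le e_i(p)+C\varepsilon|z|.$$
*Here $C$ and the bound on $\varepsilon$ depend only on $r_1$.*

*Proof.* Let $i\ge1$ and omit the index. Write a curve from $p$ to $x_i$ as $\gamma(\tau)+\xi(\tau)$, $0\le\tau\le R$, so that $\xi(0)=p$ and $\xi(R)=0$. Integrating (4.4) gives

$$f_i(p)+R\beta_i(p)=\min_\xi J(\xi),\qquad J(\xi)=\frac R2\int_0^R\big(|\dot\xi|_g^2-2\mu(\dot\xi)+\nu\big)d\tau\ge0. \tag{4.9}$$

Let $|\xi|$ denote the Euclidean norm of $\xi$, and consider the tube $|\xi|\le4r_1+1$. There $\chi_1=\chi_2=1$, and both $w$ and $k^{(1)}$ vanish for $\tau\ge C$. Also $|k^{(2)}\theta|\le C\varepsilon^2\ell$. Put $m(\tau)=C\varepsilon\mathbf 1_{\tau\le C}+C\varepsilon^2$, so that $\int_0^Rm\le C\varepsilon$. By (4.2), (4.5) and (4.6), in the tube we have

$$\begin{gathered}|k|\le C\varepsilon,\qquad |\nabla k|+|\partial_t\mu|\le m,\qquad |\mu|\le m|\xi|,\\ \nu\le C\varepsilon^2(1+\tau)^{-5/4}|\xi|^2,\qquad |\partial_t\nu|\le C\varepsilon^2(1+\tau)^{-5/4}.\end{gathered}\tag{4.10}$$

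The trial curve $\xi=(1-\tau/R)p$ has $|\dot\xi|=r/R$, where $r=r(p)$. It gives $\min J\le\frac12(1+C\varepsilon)r^2$.

Now take a minimizer. By Lemma 10 and the Cauchy–Schwarz inequality, $\int_0^R|\dot\xi-\mu^\sharp|_g\le\sqrt{2J}$. As long as $|\xi|\le4r$ on $[0,\tau]$, it follows that
$$\int_0^\tau|\dot\xi|\le(1+C\varepsilon)\sqrt{2J}+C\varepsilon r\le2r.$$
This implies $|\xi|\le3r$ on $[0,\tau]$, so the estimate continues up to $\tau=R$. The total $g_0$-length of $\xi$ is at least $r$. Hence $\sqrt{2J}\ge(1-C\varepsilon)r$, which proves the first claim.

The minimizing curve is a $g$-geodesic of bounded speed, so its $g_0$-covariant acceleration is at most $Cm$. Since $\theta$ is $g_0$-parallel, $|\dot\xi|$ varies by at most $C\varepsilon\le C/R$. Its mean is at most $2r/R$, and so $|\dot\xi|\le C/R$ everywhere.

Replace $\xi$ by $\xi+(1-\tau/R)z$. The term $\frac R2\int|\dot\xi|^2$ changes by exactly $t\cdot z+|z|^2/2$, which is also the change in $r^2/2$. By (4.10), each of
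$$R\int k(\dot\xi,\dot\xi),\qquad R\int\mu(\dot\xi),\qquad R\int\nu$$
changes by $O(\varepsilon|z|)$. This proves the second claim.

For $i=0$, use the same argument on $[0,1]$, with $\gamma\equiv o$ and $\mu=\nu=0$. ∎

Let $P_R$ be uniform on $x_0,\dots,x_3$. Its barycenters are the minimizers of $F_R=\frac14\sum_if_i$, and $F_R(o)=0$.

By Lemma 9(4), we can fix a point $y_1$, numbers $0<a_1<a_2<1$, and a radius $0<r_0\le1$ such that

$$a_1h(y_1)>|y_1|^2,\qquad a_1|h(y)|\le a_2s^2\quad\text{for }s\le r_0. \tag{4.11}$$

Put $R_1=2a_1/(3\varepsilon)$.

**Theorem 14.** *There is $R\in[c/\varepsilon,R_1]$ such that $o$ and a point $b'$ with $r_0\le r(b')\le C$ are both barycenters of $P_R$. Moreover, $3R\varepsilon h(b')\ge r_0^2$.*

*Proof.* By (4.1), (4.9) and $f_0\ge r^2/4$, we have everywhere
$$F_R\ge r^2/16-\tfrac34R\varepsilon|h|.$$
Recall that $|h|\le C\min(r^2,\rho^{5/4})$. Hence $o$ is a barycenter when $R\le c/\varepsilon$. Also, for $R\le R_1$, all barycenters lie in a ball of universal radius. Enlarge this ball to contain $(0,y_1)$. On it, Lemma 13 gives

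$$F_R=\tfrac12r^2-\tfrac34R\varepsilon h+O(\varepsilon r^2). \tag{4.12}$$

By (4.11), $F_R\ge0$ on $\{r\le r_0\}$ for all $R\in[1,R_1]$, while $F_{R_1}(0,y_1)<0$.

Let $R$ be the largest value in $[1,R_1]$ for which $o$ is a barycenter. Then $c/\varepsilon\le R<R_1$. For $R'\in(R,R_1]$, the minimum of $F_{R'}$ is negative, so it is attained in $\{r_0\le r\le C\}$. Let $R'\downarrow R$ and take a limit point $b'$ of the minimizers. This point is a barycenter of $P_R$. The last claim follows from $F_R(b')=0$ and (4.12). ∎

### 4.5 The empirical barycenter

Fix $R$ and $b'$ as in Theorem 14, and write $F=F_R$. For a sample of size $n$ from $P_R$, let $\frac14+\alpha_i$ be the frequency of $x_i$. Empirical barycenters minimize $F_n=F+\sum_i\alpha_if_i$.

**Theorem 15.** *For every $n\ge\varepsilon^{-2}$, with probability at least a universal $c>0$, there is a point $p$ with $r(p)\le C$ such that*
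$$F_n(p)<\min_{r\le r_0}F_n.$$

*Proof.* For a small universal $\eta\le1/3$, consider the event
$$|\sqrt n\,\alpha_i-1|\le\eta,\qquad i=1,2,3.$$
By the central limit theorem, its probability is at least $c(\eta)>0$ once $\varepsilon$ is small. On this event, $z=R\sum_i\alpha_i\theta_i$ satisfies $\varepsilon|z|\le3\eta/\sqrt n$ and $|z|\le1$. Since $\sum_{i=0}^3\alpha_i=0$, equation (4.8) gives

$$F_n=F-z\cdot t+\sum_{i=0}^3\alpha_i(e_i-Rw_i). \tag{4.13}$$

On $\{r\le r_0\}$, we have $w_i=\varepsilon h$ for $i\ge1$, so the last sum is $O(r^2/\sqrt n)=O(\varepsilon r^2)$. By (4.11) and (4.12), on this ball
$$F_n\ge\tfrac12(1-C\varepsilon)|t|^2-z\cdot t\ge-\tfrac12|z|^2-C\varepsilon|z|.$$

Now write $b'=(t',y')$ and take $p=b'+z$. The function $h$ does not depend on $t$, so the second bound of Lemma 13 gives
$$F(p)\le t'\cdot z+\tfrac12|z|^2+C\varepsilon|z|.$$
At $p$ we also have $|e_i|\le C\varepsilon$, $R|w_i|\le C$ and $R\sum_iw_i=3R\varepsilon h(b')\ge r_0^2$. Thus (4.13) yields
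$$F_n(p)\le-\tfrac12|z|^2+C\varepsilon|z|-\frac{r_0^2-C\eta-C\varepsilon}{\sqrt n}.$$
Combining the two estimates,
$$F_n(p)-\min_{r\le r_0}F_n\le-\frac{r_0^2-C\eta-C\varepsilon}{\sqrt n}.$$
This is negative when $\eta$, and then $\varepsilon$, are small enough. ∎

*Proof of Theorem 1.* Take $N=D-10\ge D/6$ and $\varepsilon=c_3\min\{1,D/\lambda\}$, with $c_3$ a small universal constant. Let $M$ be given by Theorem 12. Since $R\le1/\varepsilon$, the ball $\mathcal B$ contains the segments $\gamma_i([-\lambda R,(1+\lambda)R])$. It also contains the bounded sets used in Theorems 14 and 15.

Set $P=\iota_\#P_R$ and $b^\star=\iota(o)$. By Lemma 10, the geodesics from $b^\star$ to the atoms of $P$ are $\lambda$-extendible. For every $b\in M$,

$$d_M(b,\iota(x_i))\ge d_g(\pi(b),x_i),\qquad\text{with equality if }b\in\iota(\mathcal B). \tag{4.14}$$

Hence $b^\star$ and $\iota(b')$ are both barycenters of $P$. Their distance is at least $r_0/2$, and $\sigma\le R\le1/\varepsilon$. This proves part 1.

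For part 2, suppose first that $n\ge\varepsilon^{-2}$. As in [HEH, Lemma 2.4], we break the tie by adding mass at $b^\star$:
$$P'=\Big(1-\frac1{2n}\Big)P+\frac1{2n}\delta_{b^\star}.$$
This distribution has the same support as $P$, has $b^\star$ as its only barycenter, and has variance $\sigma^2\le\varepsilon^{-2}$. Moreover, $P'^{\otimes n}\ge\frac12P^{\otimes n}$.

By Theorem 15 and (4.14), with probability at least $c/2$, every empirical barycenter satisfies $r(\pi(b_n))>r_0$. On that event $d(b_n,b^\star)\ge r_0/2$. Therefore
$$\mathbb E\,d^2(b_n,b^\star)\ge\frac{c\,r_0^2}8\ge\frac{c\,r_0^2}{16}\,\sigma^2\Big(\frac1n+\varepsilon^2\Big).$$

If $n<\varepsilon^{-2}$, take instead the uniform distribution on two points at distance one in a sufficiently large flat $D$-torus. Its geodesics are $\lambda$-extendible, and its population and empirical barycenters are Euclidean averages. The error is exactly $\sigma^2/n$, which is at least $\frac12\sigma^2(1/n+\varepsilon^2)$. ∎
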